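# Causal Inference with a Finite Covariate Representation: How Many Strata Remove Confounding in Every Task?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that all studies on a platform share one covariate representation for outcomes and another for treatment assignment. We ask how many strata are needed to remove confounding in every such study at once. For Gaussian representations with $r$ correlated directions, every conventional stratification with $M$ strata leaves a bias of order at least $M^{-2/r}$, up to logarithms. The optimal bias is instead $\exp(-\Theta(M^{1/r}))$. For one direction with correlation $\rho$, it equals $\big(\rho/(1+\sqrt{1-\rho^2})\big)^M$ up to polynomial factors. For representations with many i.i.d. coordinate pairs, Gaussian or not, the information that must be kept per pair is exactly Wyner's common information. No smoothness of the outcome or propensity functions is assumed.

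**Key words:** Causal inference, covariate representation, stratification, common information

## 1. Introduction

Adjusting for *covariates* removes confounding, but it is hard to do when the covariate $X$ has high dimension. Wu, He and Zheng (2023) propose to compress $X$ using a platform's earlier studies. In their framework, mean outcomes depend on $X$ only through a shared representation $\mathbf h(X)$, and propensity scores only through a second one, $\mathbf g(X)$. Each task applies its own functions to these two representations.

This raises a question: *how much of $(\mathbf h(X),\mathbf g(X))$ must be kept so that adjusting for it removes confounding in every future task?* Dimension is a poor measure of size, since one real number can encode a whole vector. We therefore count the values of the compressed representation, that is, its strata. Two challenges arise.

**Challenge in the slow decay of bias:** Cochran (1968) found that five strata of a normal covariate remove about 90% of a linear bias, and Rosenbaum and Rubin (1984) carried this rule over to the propensity score. With $M$ well-chosen strata in $r$ dimensions, the remaining fraction is of order $M^{-2/r}$. For $r>4$, making this as small as the sampling error takes more strata than there are observations.

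**Challenge in serving unknown tasks:** Strata are usually built from the propensity score, the prognostic score (Hansen 2008), or a grid of both (Leacy and Stuart 2014). These scores change with the task. One stratification for all tasks must work for infinitely many functions that have not yet been seen.

The closest work is that of D'Amour and Franks (2021), continued by Clivio et al. (2026), on *deconfounding scores*. They derive the bias formula that we use. They also show that, for Gaussian covariates, a suitably noisy sum of the outcome and propensity indices is a valid adjustment. Their scores are continuous and their aim is better overlap. We study the best score with finitely many values.

Our proofs draw on finite mixture approximation. Wu and Verdú (2010) obtain exponential accuracy by Gauss quadrature, and Ma, Wu and Yang (2024) find the order of the exponent using low-rank arguments. Rescaled Gauss–Hermite rules appear in Karvonen, Oates and Girolami (2021). We also use the covering argument of Wyner (1975) and an inequality of Fathi (2018). To our knowledge, the optimal bias at a given number of strata has not been studied in this setting.

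**Our results:** (1) For Gaussian representations, we prove a sharp $M^{-2/r}$ barrier that covers all score strata, grids and trees. (2) We construct strata whose bias is $\exp(-\Theta(M^{1/r}))$. The optimal exponent is determined exactly for $r=1$, and within a factor of two for every $r$. (3) In high dimension, we prove a sharp threshold at Wyner's common information. (4) For practitioners, a polylogarithmic number of fixed segments gives root-$n_0$ estimation in every new task of size $n_0$. With Gaussian covariates and linear representations, errors in learning the representations add only a linear term.

## 2. Problem Setup

Two examples show where a single stratification has to serve many tasks.

**Example 1: (Standing user segments)** A platform places each user in a segment once. Analysts later compare adopters and non-adopters of many features within segments. Metrics depend on user preferences $\mathbf h(X)$, while exposure depends on a recommender's embedding $\mathbf g(X)$.

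**Example 2: (Coarsened records)** A data holder releases one categorical label in place of each patient's covariates. The treatments and outcomes to be studied are unknown at the time of release.

Formally, fix the law of $X$. Write $U=\mathbf h(X)$ and $V=\mathbf g(X)$, and let $P$ be the law of $(U,V)$. A *task* specifies a treatment $I\in\{0,1\}$ and potential outcomes $Y(0),Y(1)$. We observe $Y=Y(I)$, and the target is $\tau=\mathbb E[Y(1)-Y(0)]$. Fix $\eta\in(0,1/4]$.

**Assumption 1** (Unconfoundedness, overlap and boundedness). $(Y(0),Y(1))$ is independent of $I$ given $X$, $\ \eta\le\mathbb P(I=1\mid X)\le1-\eta$, and $|Y(l)|\le1$.

**Assumption 2** (Shared representations). $\mathbb E[Y(l)\mid X]=f_l(U)$ and $\mathbb P(I=1\mid X)=e(V)$ for some measurable $f_0,f_1,e$.

A *stratification* is a label $S\in\{1,\dots,M\}$ computed from $X$ and an independent random draw. Deterministic strata are a special case. If some continuously distributed function of $X$ is independent of $(U,V)$, it can replace the draw. Adjusting for $S$ targets

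$$\tau_S=\sum_sp_s\big(\mathbb E[Y\mid I=1,S=s]-\mathbb E[Y\mid I=0,S=s]\big),\qquad p_s=\mathbb P(S=s).$$

Let $e_s=\mathbb E[e(V)\mid S=s]$. Since $\mathbb E[Y\mid I=1,S=s]=\mathbb E[f_1e\mid S=s]/e_s$, and likewise for controls,

$$\tau_S-\tau=\sum_sp_s\left(\frac{\operatorname{Cov}(f_1,e\mid S=s)}{e_s}+\frac{\operatorname{Cov}(f_0,e\mid S=s)}{1-e_s}\right).\tag{1}$$

Our objects of study are

$$B(S)=\sup_{\text{tasks}}|\tau_S-\tau|,\qquad B_M=\inf_{S\text{ with at most }M\text{ strata}}B(S),$$

where the supremum is over all tasks satisfying Assumptions 1 and 2.

We call $S$ a *product stratification* if $\mathbb P(S=s\mid U,V)=\alpha_s(U)\beta_s(V)$ for functions $\alpha_s,\beta_s$ with values in $[0,1]$. This includes strata of any propensity score or prognostic score, and grids of the two. It also includes every tree in which each split uses a function of $U$ alone or of $V$ alone.

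## 3. Our Algorithm

By (1), the bias vanishes if $U$ and $V$ are independent within strata. Conventional strata approach this by making one representation nearly constant. We instead stratify on their sum. Conditioning on a sum induces negative dependence, and with soft boundaries of the right shape this almost cancels the original positive dependence.

Let $(U_j,V_j)$, $j=1,\dots,r$, be the standardized canonical pairs of $(U,V)$ with nonzero correlations $\rho_j\in(0,1)$. Define

$$q_j=\frac{\rho_j}{1+\sqrt{1-\rho_j^2}},\qquad a_j=\log\frac1{q_j},\qquad a=(a_1\cdots a_r)^{1/r}.$$

**Algorithm 1: Quadrature strata**

1. Input an accuracy level $L>0$, and set $m_j=\lceil L/a_j\rceil$.
2. For each $j$, compute the nodes $z_{ji}$ and weights $\lambda_{ji}$ of the $m_j$-point Gauss–Hermite rule for the weight $\exp(-z^2)$. Set $w_{ji}=\lambda_{ji}\exp(z_{ji}^2)$.
3. For each unit, set $T_j=(U_j+V_j)/(1-\rho_j^2)^{1/4}$. Independently over $j$, draw $S_j\in\{1,\dots,m_j\}$ with
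$$\mathbb P(S_j=i\mid X)\ \propto\ w_{ji}\exp\left(\frac{2\sqrt{q_j}\,z_{ji}T_j-(1+q_j)z_{ji}^2}{1-q_j}\right).$$
4. Output the label $S=(S_1,\dots,S_r)$.
5. In a new task with $n_0$ i.i.d. units, report $\hat\tau_S=\sum_s(N_s/n_0)(\bar Y_{1s}-\bar Y_{0s})$. Here $N_s$ is the stratum size and $\bar Y_{ls}$ is the mean of arm $l$ in stratum $s$. Empty means are set to zero.

Steps 1–4 use no data from the new task. They amount to a softmax layer with explicit coefficients on top of the two representations.

## 4. Theoretical Results

All proofs are given in the Supplementary Material.

### 4.1 Assumptions

**Assumption 3** (Gaussian representations). $(U,V)$ is Gaussian with nonsingular covariance, and $\operatorname{Cov}(U,V)$ has rank $r\ge1$.

Because the task functions are arbitrary, $B_M$ is unchanged by separate invertible transformations of $U$ and $V$. Assumption 3 therefore also covers nonlinear representations with a Gaussian copula.

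Nonsingularity excludes a continuous coordinate common to $U$ and $V$. Some such condition is needed, since a rapidly oscillating function of a common coordinate confounds every finite stratification.

Our high-dimensional result uses a different assumption. Write $\operatorname{MI}$ for mutual information in nats.

**Assumption 4** (Independent coordinate pairs). $U=(U_1,\dots,U_r)$ and $V=(V_1,\dots,V_r)$, where the pairs $(U_j,V_j)$ are i.i.d. with a fixed law. Their Wyner common information

$$C_W=\inf\{\operatorname{MI}(W;U_1,V_1):\ U_1\text{ and }V_1\text{ are independent given }W\}$$

is finite.

### 4.2 Causal inference with a finite representation

We begin with conventional strata. Define

$$b_j(S)=\mathbb E\operatorname{Cov}(U_j,V_j\mid S)/\rho_j .$$

This is Cochran's criterion: the fraction of bias that remains when the outcome is linear in $U_j$ and the propensity depends weakly on $V_j$.

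**Theorem 1.** *Under Assumption 3, let $\omega_j=\rho_j^2/(1-\rho_j^2)$. Every product stratification with $M$ strata satisfies*

$$\frac1r\sum_{j=1}^r\omega_jb_j(S)\ \ge\ (\omega_1\cdots\omega_r)^{1/r}M^{-2/r}.\tag{2}$$

*Moreover, for an absolute constant $c>0$,*

$$B(S)\ge\frac{c\,x}{\log^2(4/x)},\qquad\text{where } x=\frac{(\omega_1\cdots\omega_r)^{1/r}}{r^{-1}\sum_j\omega_j/\rho_j}\,M^{-2/r}.$$

With equal correlations, (2) says that an average fraction of at least $M^{-2/r}$ remains. This is sharp. If $S$ is a function of $V$, the average fraction equals $r^{-1}\mathbb E|V-\mathbb E[V\mid S]|^2$. For optimal quantizers this is $O(M^{-2/r})$ at fixed $r$. When $M=\lfloor\exp(rR)\rfloor$ and $r\to\infty$, it tends to the Gaussian distortion–rate function $\exp(-2R)$.

We next allow arbitrary strata.

**Theorem 2.** *Under Assumption 3, let $\theta_r=\max\{1,(r!)^{1/r}/2\}$. There is a constant $C$, depending only on $\eta$ and $\rho_1,\dots,\rho_r$, such that for all $M\ge2$,*

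$$M^{-C}\exp\big(-(r!)^{1/r}aM^{1/r}\big)\ \le\ B_M\ \le\ M^{C}\exp\big(-\theta_r\,aM^{1/r}\big).$$

*Algorithm 1 attains the upper bound with $\theta_r$ replaced by $1$. In particular, for $r=1$ it is optimal up to polynomial factors, and*

$$\lim_{M\to\infty}B_M^{1/M}=\frac{\rho}{1+\sqrt{1-\rho^2}}.$$

Thus bias $\varepsilon$ in all tasks requires $\Theta(\log^r(1/\varepsilon))$ strata. Product stratifications need at least $\varepsilon^{-r/2+o(1)}$.

The proof also gives a result on Gaussian mixtures.

**Corollary 1.** *Fix $\sigma>0$. The smallest total variation distance from $\mathcal N(0,1+\sigma^2)$ to a mixture of $m$ unit-variance Gaussians is*

$$\left(\frac{\sqrt{1+\sigma^2}-1}{\sqrt{1+\sigma^2}+1}\right)^{m+O(\log m)}.$$

Ma, Wu and Yang (2024) determine this exponent up to constant factors. They pose its exact value as an open problem for Kullback–Leibler divergence. Corollary 1 settles the total variation version only.

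We now let the dimension grow.

**Theorem 3.** *Under Assumption 4, fix $R\ge0$ and let $M_r=\lfloor\exp(rR)\rfloor$. As $r\to\infty$,*

$$B_{M_r}\to0\ \text{ if }R>C_W,\qquad\qquad\liminf B_{M_r}>0\ \text{ if }R<C_W.$$

For Gaussian pairs, $C_W=\frac12\log\frac{1+\rho}{1-\rho}$ (Xu, Liu and Chen 2016). A fixed number of bits per pair therefore removes all confounding in the limit. By Theorem 1, no fixed number of bits does so for product stratifications.

The polynomial barrier can also be broken in fixed dimension without Gaussianity.

**Proposition 1.** *Let $U\in[0,1]^r$ and let $k\ge1$ be an integer. Suppose the conditional density $p(u\mid v)$ of $U$ given $V$ is bounded away from zero. Suppose also that it is $C^k$ in $u$, with uniformly bounded derivatives. Then $B_M=O(M^{-k/r})$.*

The smoothness here concerns only the covariate law, which is shared with the historical data.

Finally, we consider estimation with learned representations. We condition on the historical data, so that $\hat{\mathbf h}$ and $\hat{\mathbf g}$ are fixed. For linear maps, let $\delta_h$ be the largest distance from a unit vector in the row space of $\mathbf h$ to the row space of $\hat{\mathbf h}$. Define $\delta_g$ in the same way.

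**Theorem 4.** *(i) For every stratification with $M$ strata and every task,*

$$\big(\mathbb E(\hat\tau_S-\tau)^2\big)^{1/2}\le B(S)+\frac4{\sqrt{\eta n_0}}+\frac{2M}{\eta n_0}.$$

*(ii) Let $X\sim\mathcal N(0,\mathrm{Id}_d)$, and let $\mathbf h,\mathbf g,\hat{\mathbf h},\hat{\mathbf g}$ be linear. Suppose $(\hat{\mathbf h}(X),\hat{\mathbf g}(X))$ satisfies Assumption 3, with largest canonical correlation $\hat\rho$. Apply Algorithm 1 to this pair with $L=\log n_0$, where $n_0\ge2$. It uses $O(\log^rn_0)$ strata, and in every task*

$$\big(\mathbb E(\hat\tau_S-\tau)^2\big)^{1/2}\le\frac C{\sqrt{n_0}}+\frac{1+\hat\rho}{1-\hat\rho}\cdot\frac{\delta_h+\delta_g}\eta .$$

*Here $C$ depends only on $\eta$ and the canonical correlations of the learned pair.*

Wu, He and Zheng (2023) prove a guarantee for the average treatment effect in randomized experiments, with Lipschitz task functions of bounded complexity. Part (ii) is restricted to linear Gaussian representations, but it covers observational tasks and arbitrary measurable task functions.

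## 5. Numerical Results

The table evaluates the constants of Theorems 2 and 3 for Gaussian pairs. These are exact asymptotic values, not simulations. The polynomial factors in Theorem 2 can matter when $M$ is small.

| Correlation $\rho$ | 0.28 | 0.6 | 0.8 | 0.96 |
|---|---|---|---|---|
| Bias factor per added stratum ($r=1$) | 1/7 | 1/3 | 1/2 | 3/4 |
| Threshold number of strata ($r\to\infty$) | $(4/3)^r$ | $2^r$ | $3^r$ | $7^r$ |

At $\rho=0.6$, for example, the threshold is exactly one bit per coordinate pair.

## 6. Conclusion

When tasks share an outcome representation and a propensity representation, the number of strata needed is governed by the dependence between the two. Strata that cancel this dependence are far more economical than conventional ones. The exact exponent in Theorem 2 for $r\ge2$ remains open.

## References

Clivio, O., A. D'Amour, A. Franks, D. Bruns-Smith, C. Holmes, A. Feller (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811.

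Cochran, W. G. (1968). The effectiveness of adjustment by subclassification in removing bias in observational studies. *Biometrics* 24.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inform. Theory* 59.

D'Amour, A., A. Franks (2021). Deconfounding scores: Feature representations for causal effect estimation with weak overlap. arXiv:2104.05762.

Fathi, M. (2018). A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. *Electron. Commun. Probab.* 23.

Hansen, B. B. (2008). The prognostic analogue of the propensity score. *Biometrika* 95.

Karvonen, T., C. J. Oates, M. Girolami (2021). Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Math. Comp.* 90.

Kolmogorov, A. N., Y. A. Rozanov (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5.

Leacy, F. P., E. A. Stuart (2014). On the joint use of propensity and prognostic scores in estimation of the average treatment effect on the treated: A simulation study. *Stat. Med.* 33.

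Ma, Y., Y. Wu, P. Yang (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Rosenbaum, P. R., D. B. Rubin (1984). Reducing bias in observational studies using subclassification on the propensity score. *J. Amer. Statist. Assoc.* 79.

Wu, Y., J. He, Z. Zheng (2023). Causal inference with machine learning-based covariate representation. arXiv:2311.01709.

Wu, Y., S. Verdú (2010). The impact of constellation cardinality on Gaussian channel capacity. *Proc. Allerton Conference*.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

Xu, G., W. Liu, B. Chen (2016). A lossy source coding interpretation of Wyner's common information. *IEEE Trans. Inform. Theory* 62.

Zeng, Z., S. Balakrishnan, Y. Han, E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv preprint.

# Supplementary Material

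## 7. Supplementary materials for Section 3

**A quick recap of Hermite functions**

The following facts are classical. The Hermite functions $\psi_k$ are orthonormal in $L^2(\mathbb R)$, and $\psi_k(x)$ is a polynomial of degree $k$ times $\exp(-x^2/2)$. They satisfy $|\psi_k|\le1$ and $\int x^2\psi_k^2=k+\frac12$. By Cauchy–Schwarz, $\|\psi_k\|_1\le\sqrt{\pi(k+3/2)}$. Mehler's formula states that, for $0<t<1$,

$$\mathcal K_t(x,y):=\sum_{k\ge0}t^k\psi_k(x)\psi_k(y)=\frac1{\sqrt{\pi(1-t^2)}}\exp\left(-\frac{(1+t^2)(x^2+y^2)-4txy}{2(1-t^2)}\right).\tag{3}$$

Thus $\mathcal K_t$ is proportional to a Gaussian density with variances $(1+t^2)/(1-t^2)$ and correlation $2t/(1+t^2)$.

The $m$-point Gauss–Hermite rule has positive weights $\lambda_i$ and nodes with $z_i^2\le2m$. It is exact through degree $2m-1$. By the Gauss remainder formula, it never overestimates an even moment. Expanding the exponential therefore gives

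$$\sum_i\lambda_i\exp(bz_i^2)\le\sqrt{\pi/(1-b)}\qquad(0\le b<1).$$

Taking $b=1-1/(4m)$, we find that the weights $w_i=\lambda_i\exp(z_i^2)$ satisfy

$$\sum_iw_i\le\exp(1/2)\sqrt{4\pi m}\le6\sqrt m.\tag{4}$$

## 8. Supplementary materials for Section 4

**Two lemmas on the worst-case bias**

Write $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure. Define

$$\Delta(S)=\sup_{|f|,|\varphi|\le1}\big|\mathbb E\operatorname{Cov}(f(U),\varphi(V)\mid S)\big|\le1.$$

The expected covariance equals $\int f\otimes\varphi\,d(P-Q^S)$, where $Q^S=\sum_sp_s\,P_{U\mid S=s}\otimes P_{V\mid S=s}$.

**Lemma 1.** *If $\Delta(S)\ge\delta>0$, then $B(S)\ge c\,\delta/\log(4/\delta)$ for an absolute constant $c>0$.*

*Proof.* Fix $|f|,|\varphi|\le1$. For $|t|\le1/2$, take the task with $Y(1)=f(U)$, $Y(0)=0$ and $e=(1+t\varphi)/2$. By (1), its bias is

$$\Gamma(t)=\sum_sp_s\frac{t\operatorname{Cov}(f,\varphi\mid S=s)}{1+t\,\mathbb E[\varphi\mid S=s]}.$$

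Every Taylor coefficient of $\Gamma$ is at most $1$ in absolute value. Its Taylor polynomial of degree $N$ is therefore bounded by $B(S)+2^{-N}$ on $[-\frac12,\frac12]$. Bernstein's inequality for polynomials gives $|\Gamma'(0)|\le2N(B(S)+2^{-N})$.

Since $\Gamma'(0)=\mathbb E\operatorname{Cov}(f,\varphi\mid S)$, it follows that $\delta\le2N(B(S)+2^{-N})$. Take $N=\lceil2\log_2(8/\delta)\rceil$. Then $2N2^{-N}\le4\cdot2^{-N/2}\le\delta/2$, so $B(S)\ge\delta/(4N)$. ∎

**Lemma 2.** *Let $\xi$ be either $(U,V)$ or $X$, with law $P_\xi$. Let $Q_1,\dots,Q_M$ be nonzero finite positive measures on its range, and put $\varepsilon=\|P_\xi-\sum_sQ_s\|_1$. Suppose that under each normalized $Q_s$, every function of $U$ and every function of $V$ have correlation at most $\gamma\le1$ in absolute value. Draw $S=s$ with probability proportional to the density of $Q_s$ at $\xi$. Then*

$$B(S)\le(5\varepsilon+\gamma)/\eta.$$

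*For product measures in $(U,V)$, one may take $\gamma=0$.*

*Proof.* Take densities with respect to a common dominating measure, and set $S=1$ where all the $Q_s$ have density zero. Let $P_s=\mathbb P(\xi\in\cdot\,,S=s)$. At each point, the densities of the $P_s-Q_s$ all have the same sign. Hence $\sum_s\|P_s-Q_s\|_1=\varepsilon$.

For $p_s>0$, let $c_s$ be the mean of $f_1$ under the normalized $Q_s$, and put $F_s=(f_1-c_s)(e/e_s-1)$. The treated part of (1) equals $\sum_s\int F_s\,dP_s$, and $|F_s|\le2/\eta$.

The standard deviations of $f_1$ and $e$ are at most $1$ and $1/2$, so $|\int F_s\,dQ_s|\le\|Q_s\|_1\gamma/(2\eta)$. The treated part is thus at most $2\varepsilon/\eta+(1+\varepsilon)\gamma/(2\eta)$ in absolute value. The control part obeys the same bound, with $1-e$ in place of $e$. ∎

Under Assumption 3, the canonical coordinates outside the $r$ correlated pairs are independent of everything else, and we omit them. This loses nothing. The lower bounds use tasks that ignore these coordinates, and averaging over them preserves the product form of a stratification. For the upper bounds, tensor each $Q_s$ with their law.

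**Proof of Theorem 1**

Let $H$ denote differential entropy, and put $c_0=2\pi\exp(1)$. We use Theorem 1.1 of Fathi (2018) in its equivalent entropy form. For centered laws $\mu,\nu$ on $\mathbb R^r$ with finite second moments and entropies,

$$\sup_{A\sim\mu,\ A'\sim\nu}\mathbb E[A\cdot A']\ \ge\ H(\mu)+H(\nu)-r\log(2\pi),\tag{5}$$

where the supremum is over couplings.

*Step 1: one stratum.* Put $\kappa_j=\rho_j/(1-\rho_j^2)$ and $\tilde V_j=\kappa_jV_j$. Work conditionally on a stratum with $p_s>0$. By the product assumption, $(U,\tilde V)$ has a density of the form

$$\tilde\alpha(u)\,\tilde\beta(v)\exp(u\cdot v),$$

where $\tilde\beta$ is bounded by a Gaussian function. This density is at most $1/p_s$ times the unconditional Gaussian density. Its moments, and its joint and marginal entropies, are therefore finite.

Let $\Lambda(u)=\log\int\tilde\beta(v)\exp(u\cdot v)\,dv$. This function is smooth and convex, with at most quadratic growth. It satisfies

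$$\nabla\Lambda(u)=\mathbb E[\tilde V\mid U=u],\qquad\nabla^2\Lambda(u)=\operatorname{Cov}(\tilde V\mid U=u)\succ0.$$

Put $F=\nabla\Lambda(U)$. The map $\nabla\Lambda$ is injective. A change of variables and the Gaussian maximum entropy bound give

$$H(F)=H(U)+\mathbb E\log\det\nabla^2\Lambda(U)\ge H(U)+2H(\tilde V\mid U)-r\log c_0.$$

Hence $H(U)+H(F)\ge2H(U,\tilde V)-r\log c_0$.

Let $\Lambda^*$ be the convex conjugate of $\Lambda$. For any coupling $(U',F')$ of the laws of $U$ and $F$, Fenchel's inequality gives

$$\mathbb E[U'\cdot F']\le\mathbb E\Lambda(U)+\mathbb E\Lambda^*(F)=\mathbb E[U\cdot F].$$

So $(U,F)$ is an optimal coupling, and it remains so after centering and positive scaling.

Let $D=\operatorname{tr}\operatorname{Cov}(U,F)=\operatorname{tr}\operatorname{Cov}(U,\tilde V)$. Applying (5) to $U-\mathbb EU$ and $t(F-\mathbb EF)$ gives, for every $t>0$,

$$tD\ge2H(U,\tilde V)-2r\log c_0+r+r\log t.$$

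The choice $t=c_0^2\exp(-2H(U,\tilde V)/r)$ yields

$$\operatorname{tr}\operatorname{Cov}(U,\tilde V)\ge r\,c_0^{-2}\exp\big(2H(U,\tilde V)/r\big).\tag{6}$$

*Step 2: averaging over strata.* Unconditionally, $H(U,\tilde V)=r\log c_0+\frac12\sum_j\log\omega_j$. Also $H(U,\tilde V\mid S)\ge H(U,\tilde V)-\log M$. Average (6) over the strata and apply Jensen's inequality. The left side becomes $\sum_j\omega_jb_j(S)$, and (2) follows.

*Step 3: bounded tasks.* Since $\kappa_j=\omega_j/\rho_j$, (2) shows that $\mathbb E\operatorname{Cov}(U_j,V_j\mid S)\ge x$ for some $j$. In particular $x\le1$.

Clipping a standard normal variable to $[-T,T]$ changes it by at most $\exp(-T^2/4)$ in $L^2$. Therefore

$$x\le T^2\Delta(S)+2\exp(-T^2/4).$$

Taking $T^2=4\log(4/x)$ gives $\Delta(S)\ge x/(8\log(4/x))$. Lemma 1 completes the proof. ∎

**Proof of Theorem 2**

Use the coordinates $x_j=U_j/(1-\rho_j^2)^{1/4}$ and $y_j=V_j/(1-\rho_j^2)^{1/4}$. For a multi-index $k\in\{0,1,\dots\}^r$, write $\psi_k(x)=\prod_j\psi_{k_j}(x_j)$ and $\langle k\rangle=\sum_ja_jk_j$.

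We have $\rho_j=2q_j/(1+q_j^2)$ and $(1-\rho_j^2)^{-1/2}=(1+q_j^2)/(1-q_j^2)$. By (3), $P$ therefore has density

$$Z^{-1}\prod_j\mathcal K_{q_j}(x_j,y_j)=Z^{-1}\sum_k\exp(-\langle k\rangle)\,\psi_k(x)\psi_k(y),$$

where $Z$ depends only on the correlations. Let $N(L)=\#\{k:\langle k\rangle\le L\}$. Comparing unit cubes with a simplex gives

$$\frac{L^r}{r!\,a^r}\le N(L)\le\frac{(L+\sum_ja_j)^r}{r!\,a^r}.\tag{7}$$

*Lower bound.* Put $L=a\,(r!(M+1))^{1/r}$. By (7), there is a set $J$ of $M+1$ multi-indices with $\langle k\rangle\le L$.

Let $Q$ be any sum of $M$ finite product measures. The matrix $(\int\psi_k\otimes\psi_{k'}\,dQ)_{k,k'\in J}$ has rank at most $M$. Take a unit vector $(u_k)$ in its kernel, and put $f=\sum_{k\in J}u_k\psi_k/\sqrt{M+1}$. Then $|f|\le1$, and

$$\int f\otimes f\,d(P-Q)=\frac{\sum_{k\in J}u_k^2\exp(-\langle k\rangle)}{Z(M+1)}\ge\frac{\exp(-L)}{Z(M+1)}.\tag{8}$$

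With $Q=Q^S$, this bounds $\Delta(S)$ from below. Since $L\le a(r!)^{1/r}(M^{1/r}+1)$, Lemma 1 gives the lower bound.

*From quadrature to strata.* Consider nodes $z_i\in\mathbb R^r$ and weights $w_i>0$, and put $w_+=\sum_iw_i$. Call this rule *$L$-exact* if it integrates $z^k\exp(-|z|^2)$ exactly with respect to Lebesgue measure whenever $\langle k\rangle<2L$.

Let $A(x,z)=\prod_j\mathcal K_{\sqrt{q_j}}(x_j,z_j)$, which is positive. Let $Q_i$ be the product measure with density $Z^{-1}w_iA(x,z_i)A(y,z_i)$. By (3), $\sum_iQ_i-P$ has density

$$Z^{-1}\sum_{k,k'}\exp\big(-\langle k+k'\rangle/2\big)\big(G_{kk'}-\mathbf 1\{k=k'\}\big)\psi_k(x)\psi_{k'}(y),$$

where $G_{kk'}=\sum_iw_i\psi_k(z_i)\psi_{k'}(z_i)$.

If the rule is $L$-exact, the terms with $\langle k+k'\rangle<2L$ vanish by orthonormality. In all other terms, $|G_{kk'}|\le w_+$. Group these terms by the integer $\ell=\lfloor\langle k+k'\rangle-2L\rfloor\ge0$. The number of terms in group $\ell$, and the $L^1$ norms of their Hermite functions, are bounded by a polynomial in $L+\ell$. Summing over $\ell$ gives

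$$\Big\|P-\sum_iQ_i\Big\|_1\le C(1+w_+)(1+L)^C\exp(-L).\tag{9}$$

*Algorithm 1.* Take the tensor product of the rules in Step 2 of the algorithm. If $\langle k\rangle<2L$, then $k_j\le2m_j-1$ for every $j$, so this rule is $L$-exact. By (4), $w_+\le C(1+L)^{r/2}$. By (3), the stratification of Lemma 2 is exactly the one drawn in Step 3.

The number of strata is $\prod_jm_j\le((L+\max_ja_j)/a)^r$. Take $L=aM^{1/r}-\max_ja_j$. Then (9) and Lemma 2 give the upper bound with $\theta_r$ replaced by $1$.

*Reducing the number of nodes.* Start from the tensor rule at any level $L$. Consider the constant function together with the functions that define $L$-exactness. There are at most $N(2L)+1$ of them. By Carathéodory's theorem for cones, some positive rule with at most $N(2L)+1$ nodes gives each of them the same value as the tensor rule. This rule is $L$-exact and has the same $w_+$.

By (7), it has at most $M$ nodes when $2L=a(r!(M-1))^{1/r}-\sum_ja_j$. Then (9) and Lemma 2 give the upper bound with the constant $(r!)^{1/r}/2$.

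Both choices of $L$ are positive for large $M$. The remaining $M\ge2$ are covered by enlarging $C$. ∎

**Proof of Corollary 1**

Take $r=1$, and choose $q$ so that $v:=(1-q)/(1+q)$ equals $(1+\sigma^2)^{-1/2}$. Under $P$, the variables $(x+y)/\sqrt{2v}$ and $(x-y)/\sqrt{2v}$ are independent, with laws $\mathcal N(0,1+\sigma^2)$ and $\mathcal N(0,1)$.

Replace the first law by a mixture of $m$ unit-variance Gaussians. The result is a mixture of $m$ product measures in $(x,y)$, and its distance from $P$ equals the one-dimensional distance. Hence (8) gives the lower bound.

By (3), the measure $\sum_iQ_i$ built from the $m$-point rule has this form up to normalization. Normalizing at most doubles its distance from $P$. So (9), with $L=m\log(1/q)$, gives the upper bound. ∎

**Proof of Theorem 3**

*Above the threshold.* We use the standard soft covering argument (Wyner 1975, Cuff 2013). Choose $W$ that makes $U_1$ and $V_1$ conditionally independent, and choose $R'$, with $\operatorname{MI}(W;U_1,V_1)<R'<R$. Let $\ell(w,u,v)$ be the density of the conditional law of $(U_1,V_1)$ given $W=w$ with respect to its marginal law. Let $\ell_r$ be the product of $\ell$ over $r$ coordinates.

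Draw $M_r$ independent vectors $W^{(s)}$, each consisting of $r$ i.i.d. copies of $W$. Let $Q_s$ have density $\ell_r(W^{(s)},\cdot)/M_r$ with respect to $P$. Each $Q_s$ is a product measure in $(U,V)$, and $\mathbb E\sum_sQ_s=P$.

Split $\ell_r$ according to whether it exceeds $\exp(rR')$. Bound the fluctuation of the small part by its standard deviation, and that of the large part by twice its mean. This gives

$$\mathbb E\Big\|P-\sum_sQ_s\Big\|_1\le\sqrt{\frac{\exp(rR')}{M_r}}+2\,\mathbb P\Big(\sum_{j=1}^r\log\ell(W_j,U_j,V_j)>rR'\Big),$$

where the triples in the last term are i.i.d. from the joint law. Both terms tend to zero, the second by the law of large numbers. Fix a realization that does at least as well as the mean, and apply Lemma 2.

*Below the threshold.* Suppose that $B(S_r)\to0$ along a subsequence, where $S_r$ has at most $M_r$ values. We show that $R\ge C_W$. By Lemma 1, $\Delta(S_r)\to0$.

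Put $\iota=\operatorname{MI}(U_1;V_1)$. By data processing, $\iota\le C_W<\infty$. For any variable $W$, the chain rule gives

$$\operatorname{MI}(W;U_j,V_j)+\iota=\operatorname{MI}(W;U_j)+\operatorname{MI}(W;V_j)+\operatorname{MI}(U_j;V_j\mid W).\tag{10}$$

The pairs are independent, so $\sum_j\operatorname{MI}(S_r;U_j,V_j)\le\operatorname{MI}(S_r;U,V)\le rR$. Choose $j$ with $\operatorname{MI}(S_r;U_j,V_j)\le R$. Let $\mu_r$ and $\nu_r$ be the conditional laws of $U_j$ and $V_j$ given $S_r$, viewed as random measures. By (10),

$$\mathbb E\big[\operatorname{KL}(\mu_r\|P_{U_1})+\operatorname{KL}(\nu_r\|P_{V_1})\big]\le R+\iota.\tag{11}$$

The mean measures of $\mu_r$ and $\nu_r$ do not depend on $r$. The laws of $(\mu_r,\nu_r)$ are therefore tight for the weak topology. Let $(\mu,\nu)$ be a subsequential limit in distribution. Relative entropy is nonnegative and weakly lower semicontinuous, so (11) also holds for $(\mu,\nu)$.

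For continuous $f,\varphi$ bounded by $1$,

$$\big|\mathbb E[\mu_r(f)\nu_r(\varphi)]-\mathbb E[f(U_1)\varphi(V_1)]\big|\le\Delta(S_r)\to0.$$

Hence $\mathbb E[\mu\otimes\nu]$ is the law of $(U_1,V_1)$.

Set $W=(\mu,\nu)$, and given $W$ draw $(U_1,V_1)$ from $\mu\otimes\nu$. This pair has the correct law and is conditionally independent given $W$. For this $W$, (11) reads $\operatorname{MI}(W;U_1)+\operatorname{MI}(W;V_1)\le R+\iota$. Then (10) gives $\operatorname{MI}(W;U_1,V_1)\le R$, so $C_W\le R$. ∎

**Proof of Proposition 1**

Divide $[0,1]^r$ into cubes of side $\delta$. On a cube with lowest corner $u_0$, put $y=(u-u_0)/\delta\in[0,1]^r$. Taylor's theorem gives

$$p(u\mid v)=p(u_0\mid v)+\sum_{1\le|\alpha|<k}c_\alpha(v)y^\alpha+O(\delta^k),$$

where $c_\alpha(v)=O(\delta)$ uniformly. Using positive and negative parts, the polynomial equals

$$\Big(p(u_0\mid v)-\sum_\alpha c_\alpha^-(v)\Big)+\sum_\alpha\big(c_\alpha^+(v)\,y^\alpha+c_\alpha^-(v)\,(1-y^\alpha)\big).$$

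For small $\delta$, every term is a nonnegative function of $u$ times a nonnegative function of $v$. Multiplying by $du\,P_V(dv)$ on each cube gives $O(\delta^{-r})$ product measures whose sum is within $O(\delta^k)$ of $P$. Lemma 2 completes the proof. ∎

**Proof of Theorem 4**

*(i)* This is a standard bound for the plug-in estimator; see Zeng et al. (2024) for related bounds. Let $\mu_s=\mathbb E[Y\mid I=1,S=s]$, and let $N_{1s}$ be the number of treated units in stratum $s$. The treated part of $\hat\tau_S-\tau_S$ is

$$\sum_s\frac{N_s}{n_0}(\bar Y_{1s}-\mu_s)\mathbf 1\{N_{1s}>0\}+\sum_s\Big(\frac{N_s}{n_0}-p_s\Big)\mu_s-\sum_s\frac{N_s}{n_0}\mu_s\mathbf 1\{N_{1s}=0\}.$$

We bound the three sums in turn.

- Given all labels and treatments, the terms of the first sum are independent and centered. Given $N_s$, the count $N_{1s}$ is binomial with success probability at least $\eta$, so $\mathbb E[\mathbf 1\{N_{1s}>0\}/N_{1s}\mid N_s]\le2/(\eta(N_s+1))$. The first sum therefore has second moment at most $2/(\eta n_0)$.
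- The second sum is a centered sample mean, with variance at most $1/n_0$.
- We have $\mathbb E[N_s^2\mathbf 1\{N_{1s}=0\}]\le\sup_{t\ge0}t^2\exp(-\eta t)\le\eta^{-2}$. The third sum therefore has $L^2$ norm at most $M/(\eta n_0)$.

The same bounds hold for controls. Minkowski's inequality and $\eta\le1/4$ give (i).

*(ii)* Build the measures $Q_i$ from the proof of Theorem 2 for the learned pair $(\hat U,\hat V)$. Extend them to $\mathbb R^d$ by a standard Gaussian on the orthogonal complement of the $2r$ canonical directions. By (9), their sum is within $\varepsilon\le C(1+\log n_0)^C/n_0$ of the law of $X$.

By (3), each normalized $Q_i$ is Gaussian and makes $\hat U$ and $\hat V$ independent. Its covariance $\Sigma$ is the identity, except in the $r$ orthogonal directions $\hat U_j+\hat V_j$. In those directions the variance is

$$\left(\frac{1-\hat q_j}{1+\hat q_j}\right)^2=\frac{1-\hat\rho_j}{1+\hat\rho_j}.$$

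Thus $\lambda\,\mathrm{Id}\preceq\Sigma\preceq\mathrm{Id}$, where $\lambda=(1-\hat\rho)/(1+\hat\rho)$.

Let $u,v$ be unit vectors in the row spaces of $\mathbf h,\mathbf g$. Let $\hat u,\hat v$ be their projections on the row spaces of $\hat{\mathbf h},\hat{\mathbf g}$. Since $\hat u^\top\Sigma\hat v=0$,

$$|u^\top\Sigma v|\le|(u-\hat u)^\top\Sigma v|+|\hat u^\top\Sigma(v-\hat v)|\le\delta_h+\delta_g.$$

So every linear function of $U$ and every linear function of $V$ have correlation at most $(\delta_h+\delta_g)/\lambda$ under the normalized $Q_i$. For jointly Gaussian vectors, the maximal correlation over all square-integrable functions equals the maximum over linear functions (Kolmogorov and Rozanov 1960). Lemma 2 with $\xi=X$ now gives

$$B(S)\le\frac{5\varepsilon+(\delta_h+\delta_g)/\lambda}{\eta}.$$

Since $M=O(\log^rn_0)$, part (i) completes the proof. ∎
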